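\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Minimax Sketch Sizes for Pointwise Predictive Variance in Kernel Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how large a sketch of the kernel matrix must be to give the predictive variance, with vanishing relative error, at a fixed test point that is revealed after sketching. The results are minimax over bounded kernels whose eigenvalues beyond the $i$th sum to $O(i^{1-2\alpha})$, $\alpha\ge1/2$, for estimators that see the matrix only through matrix--vector products. Let $s=\lambda^{-1/(2\alpha)}$ be the statistical dimension at ridge parameter $\lambda$. With one pass over the matrix, or any fixed number of passes, the threshold is $s/(\log s)^{1/\alpha}$. It is the same for the variance of kernel ridge regression and for the Gaussian process posterior variance. With unrestricted adaptivity the two problems separate: their thresholds are $s^{\alpha/(\alpha+1)}$ and $s^{4\alpha/(4\alpha+1)}$, respectively.
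\end{abstract}

\section{Introduction}
Confidence intervals and active learning rules for kernel ridge regression (KRR) need the predictive variance at many test points. One linear solve gives the predictive mean everywhere, but every new variance involves a new right-hand side. One would therefore like to compress the kernel matrix once and answer all later variance queries from the compressed form.

Yang, Pilanci and Wainwright \cite{ypw} showed that a random projection whose size is proportional to the statistical dimension preserves the risk of the mean. Liu, Honorio and Cheng \cite{lhc} proposed a variance estimator based on a projection of the same order, and asked for a counterpart for Gaussian processes (GPs). Their error bound is additive and of order $\sigma^2/(n\lambda)$, a level that the variance itself never exceeds. Intervals and sampling weights require a small \emph{relative} error. Which sketch size does that take?

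Later work does not settle this. Leverage score sampling gives multiplicative guarantees, with at least as many inducing points as the effective dimension \cite{bkb}. Lanczos caches \cite{love} and computation-aware GPs \cite{wenger} rely on low-rank approximations of the inverse. Simulation estimators \cite{py,msgp,gyger} use linear solves with random right-hand sides. We know of no earlier lower bound for this problem that covers all sketched estimators.

In this paper we answer the question in the minimax sense, for polynomial spectral decay and matrix--vector access. The relative error at a fixed test point can tend to zero if and only if the ratio of the sketch size to the following threshold tends to infinity.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & KRR variance & GP posterior variance\\
\midrule
one pass, or any fixed number & $s/(\log s)^{1/\alpha}$ & $s/(\log s)^{1/\alpha}$\\
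unrestricted number of passes & $s^{\alpha/(\alpha+1)}$ & $s^{4\alpha/(4\alpha+1)}$\\
\bottomrule
\end{tabular}
\end{center}
Every entry is $o(s)$, so the statistical dimension is not the limit, even for a single Gaussian projection. A polynomial saving is possible, but it takes polynomially many passes. In that regime the Bayesian variance is polynomially more expensive than the frequentist one.

\section{Preliminaries}
Let $y_i=f^*(X_i)+\epsilon_i$, $i\le n$, with independent centered errors of variance $\sigma^2$. An \emph{instance} consists of a positive semidefinite kernel $\cK$ with diagonal at most one, the design $X_1,\dots,X_n$, and a test point $x$. Put
\[
K_{ij}=\cK(X_i,X_j)/n,\qquad k=n^{-1/2}(\cK(x,X_i))_{i\le n},\qquad k_0=\cK(x,x).
\]
With $A=K+\lambda I$ and $z=A^{-1}k$, our two targets are
\[
V=\|z\|^2,\qquad G=k_0-k^\top z .
\]
The variance of the KRR prediction, called $V_1(x)$ in \cite{lhc}, is $\sigma^2V/n$. The posterior variance of a GP with covariance $\cK$ and noise variance $n\lambda$ is $G$.

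The matrix $\left(\begin{smallmatrix}K&k\\k^\top&k_0\end{smallmatrix}\right)$ is positive semidefinite. Hence $k=K^{1/2}w$ with $\|w\|\le1$, which gives $V\le1/(4\lambda)$. Its quadratic form at $(z,-1)$ equals $G-\lambda V$, so
\begin{equation}\label{eq:GV}
G\ge\lambda V .
\end{equation}

\begin{Assumption}\label{as}
We have $1/n\le\lambda\le1$. For known $\alpha\ge1/2$ and $c_0\ge1$, the eigenvalues $\widehat\mu_1\ge\widehat\mu_2\ge\cdots$ of $K$ satisfy $\sum_{j>i}\widehat\mu_j\le c_0\,i^{1-2\alpha}$ for all $i\ge1$.
\end{Assumption}
Write $s=\lambda^{-1/(2\alpha)}\le n$. At most $O(s)$ eigenvalues exceed $\lambda$, so $s$ plays the role of $s_\lambda$ in \cite{lhc}. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\alpha$ and $c_0$ and may change between occurrences. The norm $\|\cdot\|$ is the Euclidean or operator norm.

A \emph{sketched estimator of size $m$ with $r$ passes} knows $n,\lambda,\alpha,c_0$. In pass $t$ it chooses a matrix $S_t$, possibly at random and depending on earlier answers, and observes $S_tK$. These matrices have at most $m$ rows in total. It then receives $(k,k_0)$ and returns a number. It has no other access to the instance, and its computation is unrestricted. The estimator of \cite{lhc} is of this kind, with $r=1$.

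For $T\in\{V,G\}$, let $\cE_r(T,m)$ be the infimum of those $\varepsilon$ for which some such estimator satisfies
\[
\bbP\{|\widehat T-T|\le\varepsilon T\}\ge3/4
\]
on every instance obeying Assumption~\ref{as}. We write $r=\infty$ for an unrestricted number of passes. The quantity $\cE_r$ is nonincreasing in $m$ and $r$, and the zero estimator shows that it is at most one.

\section{Sketched Variance Estimators}\label{sec:est}
In this section we construct the estimators. Let $8\le m\le s$ and
\[
\kappa=m^{-2\alpha}/\lambda=(s/m)^{2\alpha}\ge1 .
\]

\subsection{Removing the leading eigenvalues}
Let $i=\lfloor m/8\rfloor$ and let $S_0$ be a $4i\times n$ standard Gaussian matrix. Set
\[
\widetilde K=KS_0^\top(S_0KS_0^\top)^+S_0K,\qquad R=K-\widetilde K=K^{1/2}(I-\Pi)K^{1/2},
\]
where $\Pi$ projects onto the range of $K^{1/2}S_0^\top$. Let $t=\sum_{j>i}\widehat\mu_j$, so that $\widehat\mu_{2i+1}\le t/i$. Theorems 10.5 and 10.6 of \cite{hmt}, applied to $K^{1/2}$ with rank and oversampling $2i$, give $\E\sqrt{\tr R}\le\sqrt{3t}$ and $\E\sqrt{\|R\|}\le6\sqrt{t/i}$. Thus, for $\gamma=C_1m^{-2\alpha}$ with a large constant $C_1\ge1$,
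\begin{equation}\label{eq:good}
0\preceq R\preceq\gamma I,\qquad \tr R\le m\gamma
\end{equation}
with probability at least $0.9$.

In this section and in the proofs of the upper bounds, we condition on an $S_0$ satisfying \eqref{eq:good}. By Markov's inequality it then suffices to bound the root mean squared relative error. In these places we also divide $K,\lambda,k,k_0$ by $\gamma$. This preserves relative errors and \eqref{eq:GV}, and makes $\gamma=1$ and $\lambda=1/(C_1\kappa)\le1$.

Define
\[
F=2I-R,\qquad P=\widetilde K+(2+\lambda)I,\qquad Y=I-P^{-1}F,\qquad v=P^{-1}k .
\]
Then $A=P-F$ and $v=Yz$. The estimator knows $P$ and can compute $v$ when the test point arrives. Moreover
\begin{equation}\label{eq:H}
G=k_0-k^\top v-H,\qquad H=v^\top Fz ,
\end{equation}
so to estimate $G$ we only need to estimate $H$. We have $I\preceq F\preceq2I$, and $F^{1/2}YF^{-1/2}$ is symmetric with spectrum in $[\lambda/3,1]$. So for every polynomial $f$ the matrix $Ff(Y)$ is symmetric, and
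\begin{equation}\label{eq:calc}
\|f(Y)z\|^2\le2V\max_{[\lambda/3,1]}f^2,\qquad |z^\top Ff(Y)z|\le2V\max_{[\lambda/3,1]}|f| .
\end{equation}
In particular $\|v\|^2\le2V$.

We use the Fej\'er polynomials
\[
\phi_l(y)=\frac{1-\mathsf T_l(1-2y)}{2l^2y},\qquad \phi_l(\sin^2\vartheta)=\frac{\sin^2l\vartheta}{l^2\sin^2\vartheta},
\]
where $\mathsf T_l$ is the Chebyshev polynomial. The polynomial $\phi_l$ has degree $l-1$, equals one at zero, and satisfies $0\le y\phi_l(y)\le l^{-2}$ on $[0,1]$. The absolute values of its coefficients sum to at most $\mathsf T_l(3)\le6^l$.

Fix $l=\lceil\sqrt{12/\lambda}\rceil\asymp\sqrt\kappa$, so that $\phi_l\le1/4$ on $[\lambda/3,1]$. For integers $u\ge0$ put
\[
q_u(y)=\frac{1-\phi_l(y)^u}{y},\qquad z_u=q_u(Y)v=z-\phi_l(Y)^uz .
\]
By \eqref{eq:calc} and \eqref{eq:GV},
\begin{equation}\label{eq:bias}
\|z_u-z\|\le\sqrt2\,4^{-u}\|z\|\quad(u\ge0),\qquad
|v^\top Fz_u-H|\le4^{-u}\lambda V\le4^{-u}G\quad(u\ge1).
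\end{equation}

\subsection{The one-pass estimator}
Let $u\ge1$ with $L:=2ul\le m/4$. Together with $S_0$, sketch $L$ independent groups of $b=\lfloor m/(2L)\rfloor$ standard Gaussian vectors $g$. Since $Rg=Kg-\widetilde Kg$, group $j$ yields
\[
\widehat R_j=b^{-1}\sum_{g\text{ in group }j}Rgg^\top .
\]
Each of $I,Y,Y^\top,F$ has the form $B+B'RB''$ with known matrices satisfying $\|B\|\le2$ and $\|B'\|,\|B''\|\le1$. Expanding $q_u$ writes $\|z_u\|^2$ and $v^\top Fz_u$ as linear combinations of at most $L^2$ quantities
\[
\Theta=v^\top\prod_{a=1}^L(B_a+B_a'RB_a'')\,v ,
\]
with coefficients whose absolute values sum to at most $6^L$. We replace each $\Theta$ by
\begin{equation}\label{eq:theta}
\widehat\Theta=\frac1{L!}\sum_{\pi}v^\top\prod_{a=1}^L\bigl(B_a+B_a'\widehat R_{\pi(a)}B_a''\bigr)\,v ,
\end{equation}
where $\pi$ runs over all permutations of the groups. This defines $\widehat V$ and $\widehat H$, and then $\widehat G$ by \eqref{eq:H}.

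To evaluate \eqref{eq:theta}, multiply from the right and store one partial sum for each set of groups already used, as in color coding \cite{ayz}. After $O(nm^2)$ preprocessing of the sketch, a test point costs $O(2^LL^3nm)$ operations. This is $O(nm^{5/4})$ for the value of $u$ chosen below.

\subsection{The adaptive estimators}
For $V$, let $N=\lfloor m/(4l)\rfloor$. For each $1\le u\le\log_2N$, average
\begin{equation}\label{eq:levV}
(g^\top z_u)^2-(g^\top z_{u-1})^2
\end{equation}
over $\lfloor2^{-u}N\rfloor$ fresh standard Gaussian vectors $g$. Let $\widehat V$ be the sum of these averages. The vectors $q_u(Y)^\top g$ and $q_{u-1}(Y)^\top g$ do not involve the test point and together take at most $ul$ products with $K$. The total is at most $2Nl\le m/2$.

For $G$, we use the identity $\phi_j-\phi_{2j}=j^2y\phi_j^2$, which follows from $\sin2t=2\sin t\cos t$. Put $\psi_i=2^i\phi_{2^i}$ and $w_i=\psi_i(Y)v$. Telescoping from $\phi_1=1$ gives
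\begin{equation}\label{eq:tele}
H=\sum_{0\le i<i_*}w_i^\top Fw_i+z^\top FY\phi_{2^{i_*}}(Y)z .
\end{equation}
Let $N'=\lfloor m/8\rfloor$ and $i_*=\lfloor\log_4N'\rfloor+1$. For each $0\le i<i_*$, average
\begin{equation}\label{eq:levG}
(g^\top Fw_i)(g^\top w_i)
\end{equation}
over $\lfloor4^{-i}N'\rfloor$ fresh standard Gaussian vectors, and let $\widehat H$ be the sum. Precomputing $F\psi_i(Y)g$ and $\psi_i(Y)^\top g$ takes at most $2^{i+1}$ products. The total is at most $4N'\le m/2$.

\subsection{Relation to earlier methods}
Unbiased estimation of a polynomial approximation is the known source of logarithmic gains in functional estimation \cite{lns,wy}. Products over distinct samples were used by Kong and Valiant \cite{kv1,kv2} to estimate spectra and learnability. For the bias of sketched resolvents and ridge solutions, see \cite{lejeune,ls}.

The adaptive estimators combine Nystr\"om preconditioning \cite{ftu}, simulation \cite{py}, deflation before sampling \cite{hutch} and multilevel Monte Carlo \cite{giles,ht}. Up to logarithms, the adaptive upper bound for $V$ is what the first two of these already suggest. Our adaptive lower bounds use the Wishart decomposition of Braverman et al.\ \cite{bhsw}; see \cite{wu} for a rectangular version and \cite{dem} for lower bounds on linear systems.

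The main new argument is the lower bound for few passes. Its difficulty is that the spectral assumption forces the hard matrix to have dimension comparable to $m$, so the estimator observes a constant fraction of it. We use a Haar unitary matrix, for which the mean of the relevant log-determinant can be computed exactly.

\section{Main Results}
\begin{Theorem}[Few passes]\label{thm:few}
Under Assumption~\ref{as}, the following hold for $T=V$ and for $T=G$.
\begin{enumerate}
\item[(a)] If $8\le m\le s$, then $\cE_1(T,m)\le C\,m^{-c\,(m/s)^\alpha}$.
\item[(b)] If $r\le m$ and $C\le m\le cs/r^6$, then $\cE_r(T,m)\ge c\,m^{-C\,(r^6m/s)^\alpha}$.
\end{enumerate}
\end{Theorem}

\begin{Theorem}[Unrestricted passes]\label{thm:many}
Under Assumption~\ref{as}, if $C\le m\le cs$, then
\[
\cE_\infty(V,m)\asymp\min\Bigl\{1,\frac{(s/m)^{\alpha/2}}{\sqrt m}\Bigr\},\qquad
\cE_\infty(G,m)\asymp\min\Bigl\{1,\frac{(s/m)^{2\alpha}}{\sqrt m}\Bigr\}.
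\]
\end{Theorem}

\begin{Corollary}\label{cor}
Fix $\alpha$, $c_0$ and $r\le\infty$, and let $\lambda\to0$ with $n\ge1/\lambda$. Then $\cE_r(T,m)\to0$ if and only if $m/m_*\to\infty$, where $m_*$ is the corresponding entry of the table in the introduction. Also, for fixed $0<\beta\le1/2$, the error stays bounded away from zero if $m\le s^{1-\beta}$ and at most $s^{\beta/7}$ passes are allowed.
\end{Corollary}
\begin{proof}
Apply the theorems at $m=\lceil Mm_*\rceil$ for a fixed $M>0$. For finite $r$ we have $(m/s)^\alpha\log m\to M^\alpha$. In every case the lower limit of the error is positive, and its upper limit tends to zero as $M\to\infty$. Monotonicity in $m$ gives the equivalence. The last claim follows from Theorem~\ref{thm:few}(b) at $m=\lceil s^{1-\beta}\rceil$.
\end{proof}

\subsection{Upper bounds}
\begin{Lemma}\label{lem:chain}
The estimator \eqref{eq:theta} satisfies $\E(\widehat\Theta-\Theta)^2\le C^L\|v\|^4/m$.
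\end{Lemma}
\begin{proof}
Write $\widehat R_j=R(I+\Delta_j)$, where $\Delta_j=b^{-1}\sum gg^\top-I$. The $\Delta_j$ are independent and centered, and each has covariance
\begin{equation}\label{eq:wick}
\E\,\Delta_{pq}\Delta_{p'q'}=b^{-1}(\delta_{pp'}\delta_{qq'}+\delta_{pq'}\delta_{qp'}).
\end{equation}
Expanding \eqref{eq:theta} gives $\Theta$ plus one term for each nonempty set of positions at which a $\Delta$ is selected. The other factors have norm at most $3$. The term for a set of size $h$ is therefore a scalar of modulus at most $3^L$ times the average of the chains
\[
w^\top\Delta_{j_1}N_1\Delta_{j_2}\cdots N_{h-1}\Delta_{j_h}w'
\]
over the $(L)_h=L!/(L-h)!$ tuples of distinct indices. Here $w,w',N_a$ do not depend on the tuple, $\|w\|,\|w'\|\le\|v\|$, and $\|N_a\|\le1$. Every $N_a$ contains a factor $R$, so its nuclear norm is at most $m$.

Two chains are uncorrelated unless they use the same set of indices. Regard the row and column index of each $\Delta$ as its left and right port. By \eqref{eq:wick}, the second moment of the average is $1/((L)_hb^h)$ times a sum over diagrams. A diagram matches the $h$ positions of one chain to those of a second chain, and joins the ports of matched positions in one of two ways. It consists of two open paths, each of value at most $\|v\|^2$ in modulus, and some closed loops. A loop is the trace of a nonempty product of matrices $N_a$ and $N_a^\top$, so its modulus is at most $m$.

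Build a diagram by going through the first chain from left to right. At each position there are at most $2h$ choices of partner for the left port, and that choice determines the partner of the right port. At most one choice closes a loop through the left port, and none does at the first position. Joining the right port never closes a loop, because its path ends at $w'$ or at the next left port, which is still free. The sum over diagrams is thus at most $2h(m+2h)^{h-1}\|v\|^4$.

Finally $(L)_hb^h\ge(Lb/e)^h\ge(m/(4e))^h$. So the second moment is at most $C^h\|v\|^4/m$. The triangle inequality in $L^2$ over the $2^L$ sets finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}(a)]
We have $\|v\|^2\le2V\le2G/\lambda\le l^2G$. By \eqref{eq:bias} and Lemma~\ref{lem:chain}, both one-pass estimators have root mean squared relative error at most $C4^{-u}+C^{ul}m^{-1/2}$. Take $u=\lfloor c(\log m)/l\rfloor$, with $c$ so small that $C^{ul}\le m^{1/4}$, $2^LL^3\le m^{1/4}$ and $L\le m/4$. Since $l\asymp\sqrt\kappa$ and $\kappa\ge1$, the error is at most $C\exp(-c\log m/\sqrt\kappa)$, as claimed. If $u=0$, the claim follows from $\cE_1\le1$.
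\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:many}]
We use $\E(g^\top w)^2(g^\top w')^2\le3\|w\|^2\|w'\|^2$.

By \eqref{eq:bias}, the variable \eqref{eq:levV} has second moment at most $C16^{-u}V^2$. Thus $\widehat V$ has variance at most $CV^2\sum_u8^{-u}/N$. Its mean is $\|z_u\|^2$ at $u=\lfloor\log_2N\rfloor$, which is within $CV/N$ of $V$. For $N\ge2$ the relative error is therefore $O(N^{-1/2})=O(\kappa^{1/4}/\sqrt m)$. For $N<2$ the trivial bound suffices.

By \eqref{eq:calc} we have $\|w_i\|^2\le2\cdot4^{-i}V$, so \eqref{eq:levG} has second moment at most $C16^{-i}V^2$. Thus $\widehat H$ has variance at most $CV^2/N'$. The last term of \eqref{eq:tele} is at most $2\cdot4^{-i_*}V\le2V/N'$ in modulus. By \eqref{eq:GV}, the error of $\widehat G$ is at most $CV/\sqrt m\le C\kappa G/\sqrt m$.
\end{proof}

\subsection{Lower bound for few passes}
We return to the original scale of $\lambda$. The next lemma lets us specify hard instances in a smaller dimension.

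\begin{Lemma}\label{lem:real}
Let $d\le n$, let $A_0$ be a symmetric $d\times d$ matrix, and let $k'\in\mathbb R^d$. Suppose that
\begin{equation}\label{eq:valid}
2\lambda I\preceq A_0\preceq\tfrac12d^{-2\alpha}I,\qquad k'^\top(A_0-\lambda I)^{-1}k'\le1 .
\end{equation}
Then some instance obeying Assumption~\ref{as} has $K=O(A_0-\lambda I)O^\top$, $k=Ok'$ and $k_0=1$, where the isometry $O$ depends only on $n$ and $d$. For this instance, $V=\|A_0^{-1}k'\|^2$ and $G=1-k'^\top A_0^{-1}k'$.
\end{Lemma}
\begin{proof}
Let the columns of $O$ be the normalized indicators of $d$ disjoint sets of size $\lfloor n/d\rfloor\ge n/(2d)$. The bordered matrix formed from $K,k,k_0$ is positive semidefinite by \eqref{eq:valid}, so it defines a kernel on $n+1$ points. Its diagonal satisfies $nK_{ii}\le d^{1-2\alpha}\le1$. The eigenvalue tail is zero for $i\ge d$, and at most $d^{1-2\alpha}\le i^{1-2\alpha}$ for $i<d$. The formulas follow from $AO=OA_0$.
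\end{proof}

Below, $(A_0,k')$ is random and satisfies \eqref{eq:valid} with high probability. An estimator is extended arbitrarily to the remaining inputs. Its internal randomness is counted as part of its transcript.

\begin{proof}[Proof of Theorem~\ref{thm:few}(b)]
\emph{Step 1: two hypotheses.} Let $D=C_2r^4m$ for a large absolute integer $C_2$, and identify $\mathbb C^D$ with $\mathbb R^{2D}$. Put
\[
J=(2r+1)\lceil\log_2D\rceil,\qquad \tau=(2D)^{-2\alpha}/8,\qquad 1-a=\max\{\sqrt{2\lambda/\tau},\,1/J\}.
\]
The hypothesis $m\le cs/r^6$ ensures that $2D\le n$ and $a\ge1/2$. Let $U$ be a Haar unitary matrix of order $D$, and set
\[
A_0=\tau(I-aU)^*(I-aU).
\]
The first condition in \eqref{eq:valid} holds with $d=2D$. Let
\[
\varphi(\omega)=\frac1J\sum_{i=J}^{2J-1}\omega^i,\qquad \Phi=\varphi(U),\qquad M=\Phi^2 .
\]
Given $U$, draw $(g_1,g_2)$ from the centered circular complex Gaussian law with covariance
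\[
I+\theta\begin{pmatrix}0&M^*\\M&0\end{pmatrix},
\]
and put $k'=\eta(g_1+g_2)$. The deterministic scale $\eta$ is fixed in Step 4. The two hypotheses are $\theta=0$ and $\theta=\theta_0$, where $\theta_0\le1/2$ is a small absolute constant. The transcript has the same law under both.

\emph{Step 2: the known part of $U$ is almost nilpotent.} A pass can be simulated by one round of products with $U$ and one with $U^*$. After round $t\le2r$, the estimator knows $U$ on a complex subspace $\cV_t$ of dimension at most $2m$. Let $\Pi_t$ project onto $\cV_t$, and put $B_t=U\Pi_t$, with $B_0=0$. By invariance of Haar measure and induction on $t$, conditionally on the transcript, $U-B_t$ is a uniformly random isometry from $\cV_t^\perp$ onto $(U\cV_t)^\perp$.

In a round of products with $U$, let $Q$ be an orthonormal basis of $\cV_t\cap\cV_{t-1}^\perp$. Then $B_t=B_{t-1}+ZQ^*$ with $Z=UQ$. Given the past, $\cV_t$ is fixed and $Z$ is a uniform frame of at most $m$ vectors in a space of dimension at least $D/2$. For fixed unit vectors $w,w'$, we have $\bbP\{|w^*Zw'|>\delta\}\le e^{-(D/2-1)\delta^2}$. A union bound over $1/4$-nets gives
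\[
\|B_tZ\|=\|\Pi_tZ\|\le\delta:=C\sqrt{m/D}
\]
with probability at least $1-e^{-m}$, for an absolute $C$. On this event $\|B_t^2-B_tB_{t-1}\|\le\delta$. Replacing factors one at a time from the right yields
\[
\|B_t^{t+1}\|\le\|B_tB_{t-1}^t\|+t\delta\le\|B_{t-1}^t\|+t\delta .
\]
For a round of products with $U^*$, the same argument applies to the adjoints. Let $B=B_{2r}$. For large $C_2$ and $m$, with probability at least $0.99$ we get $\|B^{2r+1}\|\le r(2r+1)\delta\le1/2$. Since $\|B\|\le1$, this implies
\begin{equation}\label{eq:nil}
\|B^J\|\le1/D,\qquad \sum_{i\ge1}\|B^i\|_F\le2(2r+1)\sqrt{2m}\le\sqrt D/2 .
\end{equation}

\emph{Step 3: the hypotheses are indistinguishable.} Fix a transcript satisfying \eqref{eq:nil}. All expectations in this step are conditional on it. Let $U'$ be an independent copy of $U$ under the conditional law, with corresponding $\Phi'$ and $M'$.

Consider complex Gaussian laws with covariances $I+\Lambda$ and $I+\Lambda'$, where $\|\Lambda\|,\|\Lambda'\|<1$. Under the standard law, the product of their likelihood ratios has mean $\det(I-\Lambda\Lambda')^{-1}$. Hence the $\chi^2$ divergence of the law of $(g_1,g_2)$ at $\theta=\theta_0$ from its law at $\theta=0$ satisfies
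\[
1+\chi^2=\E e^\zeta,\qquad
\zeta=-2\log|\det(I-\theta_0^2M^*M')|=2\operatorname{Re}\sum_{j\ge1}\frac{\theta_0^{2j}}j\tr\bigl[(M^*M')^j\bigr].
\]
Each trace is a polynomial in the entries of $U'-B$ and the conjugated entries of $U-B$. These two matrices are independent, and the law of each is invariant under multiplication by a phase. So only the constant term of the polynomial survives the expectation. With $M_0=\varphi(B)^2$, which has norm at most $D^{-2}$, we obtain
\begin{equation}\label{eq:mean}
\E\zeta=-2\log\det(I-\theta_0^2M_0^*M_0)\le\theta_0^2 .
\end{equation}
The same reasoning gives $\E U^i=B^i$ for $i\ge0$.

The pair $(U,U')$ is parametrized, isometrically in the Frobenius norm, by two independent Haar unitary matrices of order at least $D/2$. Its law satisfies a logarithmic Sobolev inequality with constant $C/D$ \cite[Theorem 15]{mm}. We use two consequences. A $1$-Lipschitz function is sub-Gaussian about its mean, with variance proxy $C/D$. And, by \cite[Theorem 2.1]{bg}, every smooth $f$ satisfies
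\begin{equation}\label{eq:bg}
\E e^{f-\E f}\le\E e^{C|\nabla f|^2/D}.
\end{equation}

To bound $\nabla\zeta$, let $\Gamma=\|\Phi^*\Phi'\|_F$. Since $\Phi$ and $\Phi'$ are normal,
\[
\Gamma^2=\tr(\Phi^*\Phi\,\Phi'^*\Phi')=\|\Phi'\Phi^*\|_F^2 .
\]
The derivative of $\zeta$ in a tangent direction $\dot U'$ is $2\theta_0^2\operatorname{Re}\tr[\Xi(\dot\Phi'\Phi'+\Phi'\dot\Phi')]$, where $\|\dot\Phi'\|_F\le2J\|\dot U'\|_F$ and
\[
\Xi=(I-\theta_0^2M^*M')^{-1}M^*=M^*(I-\theta_0^2M'M^*)^{-1}.
\]
The first expression gives $\|\Xi\Phi'\|_F\le2\Gamma$, and the second gives $\|\Phi'\Xi\|_F\le2\Gamma$. This is why $M$ was chosen to be a square. As $\zeta$ is symmetric in $U$ and $U'$, we conclude that $|\nabla\zeta|\le C\theta_0^2J\Gamma$.

Now $\Phi^*\Phi=J^{-2}\sum_{|i|<J}(J-|i|)U^i$. By $\E U^i=B^i$ and \eqref{eq:nil},
\[
(\E\Gamma^2)^{1/2}=\|\E\,\Phi^*\Phi\|_F\le2\sqrt D/J .
\]
The function $\Gamma$ is $CJ$-Lipschitz. So $\Gamma_0=J\Gamma/\sqrt D$ has mean at most $2$ and is sub-Gaussian about its mean, with variance proxy $CJ^4/D^2\le C$. From \eqref{eq:mean} and \eqref{eq:bg},
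\[
1+\chi^2\le e^{\theta_0^2}\,\E\exp(C\theta_0^4\Gamma_0^2)\le1+10^{-4}
\]
for a small absolute $\theta_0$. Averaging over transcripts, the laws of (transcript, $k'$) under the two hypotheses are within $0.02$ in total variation.

\emph{Step 4: the variances are separated.} Expectations are now unconditional. For $\nu\in\{1,2\}$ let $h(\omega)=|1-a\omega|^{-2\nu}$ on the unit circle, with Fourier coefficients $h_i$, and put
\[
Q_\nu=(g_1+g_2)^*h(U)(g_1+g_2).
\]
The Taylor coefficients $t_j$ of $(1-a\omega)^{-\nu}$ satisfy $t_{j+i}\ge a^it_j\ge0$. Since $h_i=\sum_jt_jt_{j+i}$, we have $a^ih_0\le h_i\le h_0$ for $i\ge0$.

The polynomial $\varphi^2$ has degree below $4J$ and nonnegative coefficients that sum to one. The mean spectral measure of $U$ is uniform, and $\E[Q_\nu\mid U]=\tr[h(U)(2I+\theta M+\theta M^*)]$. Therefore
\[
\E Q_\nu=\bar Q_\nu(1+\theta\rho_\nu),\qquad \bar Q_\nu=2Dh_0,\qquad a^{4J}\le\rho_\nu\le1 .
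\]
We have $\sqrt{2\lambda/\tau}=4(2D/s)^\alpha$, $J\le Cr\log m$ and $r\le r^{2\alpha}$. Thus
\begin{equation}\label{eq:rho}
\rho_\nu\ge e^{-8J(1-a)}\ge e^{-8}m^{-C(r^6m/s)^\alpha}\ge e^{-8}m^{-1/8},
\end{equation}
where the last step uses $m\le cs/r^6$.

Given $U$, the variance of $Q_\nu$ is at most $16D\|h\|_\infty^2$. The eigenvalues of $U$ form a determinantal process with a projection kernel of rank $D$, so $\operatorname{Var}\tr f(U)\le D\|f\|_\infty^2$ for real $f$. Hence $\operatorname{Var}Q_\nu\le32D\|h\|_\infty^2$. Also $h\ge\|h\|_\infty/16$ on the arc $|\arg\omega|\le1-a$, so $\|h\|_\infty\le CJh_0$. The standard deviation of $Q_\nu/\bar Q_\nu$ is therefore at most $CJ/\sqrt D\le C(\log m)/\sqrt m$. By \eqref{eq:rho}, for large $m$ and under either hypothesis, with probability at least $0.99$,
\begin{equation}\label{eq:sep}
|Q_\nu/\bar Q_\nu-1-\theta\rho_\nu|\le\theta_0\rho_\nu/4\qquad(\nu=1,2).
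\end{equation}

Take $\eta^2=\tau/(4\bar Q_1)$. On the event \eqref{eq:sep} we have $k'^\top A_0^{-1}k'\le1/2$, so \eqref{eq:valid} holds. Moreover $V=\eta^2Q_2/\tau^2$ and $G=1-Q_1/(4\bar Q_1)$. The ranges of either target under the two hypotheses are thus separated by a factor of at least $1+c\min_\nu\rho_\nu$.

An estimator whose relative error is a small enough multiple of $\min_\nu\rho_\nu$ would give a test with both error probabilities at most $0.26$. By Step 3 their sum is at least $0.98$. This contradiction and \eqref{eq:rho} prove the claim.
\end{proof}

\subsection{Lower bounds for unrestricted passes}
Let $\mathcal W(d,p)$ be the law of $XX^\top$, where $X$ is a $d\times(d+p)$ standard Gaussian matrix.

\begin{Lemma}\label{lem:wish}
There are absolute constants $C_3,p_0$ such that the following holds for $D=C_3m$ and $p_0\le p\le D$. Let $W\sim\mathcal W(D,p)$ and $g\sim N(0,I_D)$ be independent, and let $h$ be either $\|W^{-1}g\|$ or $g^\top W^{-1}g$. If an algorithm makes $m$ adaptive products with $W$, then receives $g$ and returns $\widehat h$, then
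\[
\bbP\{|\widehat h-h|\le\varepsilon h\}\le0.1+C\varepsilon\sqrt p .
\]
\end{Lemma}
\begin{proof}
We may assume that $\varepsilon\le1/2$ and that the algorithm is deterministic with $m$ orthonormal queries. We use the partition theorem \cite[Theorem 3.2.10]{muir}. For $W\sim\mathcal W(d,p)$, the Schur complement of the leading $j\times j$ block $W_{11}$ has law $\mathcal W(d-j,p)$ and is independent of the first $j$ columns. Given $W_{11}$, the columns of $W_{12}$ are $N(0,W_{11})$.

Taking $j=d-1$ and using rotational invariance gives two facts. For a fixed vector $w\ne0$,
\begin{equation}\label{eq:xi}
W^{-1}w=w'/\xi,\qquad \xi\sim\chi^2_{p+1}\text{ independent of }w' .
\end{equation}
For a standard Gaussian $g$, with independent chi-squared variables,
\[
g^\top W^{-1}g\sim\frac{\chi^2_d}{\chi^2_{p+1}},\qquad
g^\top W^{-2}g\sim\frac{\chi^2_d}{(\chi^2_{p+1})^2}\Bigl(1+\frac{\chi^2_{d-1}}{\chi^2_{p+2}}\Bigr).
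\]
The means of these two variables are
\begin{equation}\label{eq:mom}
\E\tr W^{-1}=\frac d{p-1},\qquad \E\tr W^{-2}=\frac{d(d+p-1)}{p(p-1)(p-3)} .
\end{equation}
For $d\ge p\ge p_0$, each variable exceeds half its mean with probability at least $0.95$.

Now use a basis, determined by the transcript, that starts with the $m$ queries. Given the earlier columns, a new query is equivalent to a query to the current Schur complement. By induction, the final Schur complement $\Sigma$ has law $\mathcal W(D-m,p)$ and is independent of the transcript. We have
\[
W^{-1}=\begin{pmatrix}W_{11}^{-1}&0\\0&0\end{pmatrix}+Z\Sigma^{-1}Z^\top,\qquad Z=\begin{pmatrix}-W_{11}^{-1}W_{12}\\I\end{pmatrix}.
\]
Both summands are positive semidefinite, and the second has $\Sigma^{-1}$ as a principal block. So $\tr W^{-\nu}\ge\tr W_{11}^{-\nu}+\tr\Sigma^{-\nu}$ for $\nu=1,2$. By \eqref{eq:mom},
\[
\E\tr W_{11}^{-\nu}\le(2m/D)\,\E\tr W^{-\nu}.
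\]

Let $a$ be the first summand applied to $g$. Applying \eqref{eq:xi} to $\Sigma$ gives $W^{-1}g=a+b/\xi$, where $\xi\sim\chi^2_{p+1}$ is independent of the transcript, $g$, $a$ and $b$ jointly. Thus $h=f(1/\xi)$ for the convex function $f(t)=\|a+tb\|$ or $f(t)=g^\top(a+tb)$. Since $\E g^\top a=\E\tr W_{11}^{-1}$ and $\E\|a\|^2=\E\tr W_{11}^{-2}$, Markov's inequality gives $f(0)\le h/2$ with probability at least $0.9$ for large $C_3$.

Condition on everything except $\xi$. Suppose that $0<t<t'$ both satisfy $f(0)\le f(\cdot)/2$ and $|\widehat h-f(\cdot)|\le\varepsilon f(\cdot)$. Convexity gives
\[
\Bigl(1+\frac{t'/t-1}2\Bigr)f(t)\le f(t')\le(1+4\varepsilon)f(t),
\]
so $t'/t\le1+8\varepsilon$. The corresponding values of $\log\xi$ lie in an interval of length $8\varepsilon$. The density of $\log\xi$ is at most $C\sqrt p$ by Stirling's formula, and the lemma follows.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:many}]
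Take $W,g$ as in Lemma~\ref{lem:wish}. The Gaussian factor of $W$ satisfies $\E\|X\|\le\sqrt D+\sqrt{D+p}$ and $\E\|X^+\|\le e\sqrt{D+p}/p$ \cite[Propositions 10.1 and 10.2]{hmt}. Set $A_0=\tau W$ with $\tau=cD^{-2\alpha-1}$. With probability at least $0.95$,
\begin{equation}\label{eq:spec}
c\,(p/m)^2\kappa\lambda I\preceq A_0\preceq\tfrac12D^{-2\alpha}I .
\end{equation}
The hypothesis $C\le m\le cs$ lets us assume that $m$ and $\kappa$ are large and that $D\le n$.

For $V$, take $p=\max\{p_0,\lceil Cm/\sqrt\kappa\rceil\}\le D$, so that \eqref{eq:spec} gives $A_0\succeq2\lambda I$. Take $k'=\eta g$, with a deterministic $\eta>0$ so small that \eqref{eq:valid} has probability at least $0.9$. An estimator of $V$ with relative error $\varepsilon<1$ then estimates $\|W^{-1}g\|$ to relative error $\varepsilon$ with probability above $0.6$. Lemma~\ref{lem:wish} gives
\[
\varepsilon\ge c/\sqrt p\ge c\min\{1,\kappa^{1/4}/\sqrt m\}.
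\]

For $G$, take $p=D$, $h=g^\top W^{-1}g$ and $t=C(\kappa^{-1}+m^{-1/2})\le1/2$. Since $h\sim\chi^2_D/\chi^2_{D+1}$, for large $C$ the following hold together with probability at least $0.9$: the bound \eqref{eq:spec}, $A_0\succeq(4\lambda/t)I$, and $|h-1|\le t/4$. Put $k'=\sqrt{\tau(1-t)}\,g$. On that event,
\[
k'^\top(A_0-\lambda I)^{-1}k'\le\frac{(1-t)(1+t/4)}{1-t/4}\le1,\qquad G=1-(1-t)h\le2t .
\]
So \eqref{eq:valid} holds, and an estimate of $G$ with relative error $\varepsilon$ determines $h$ to relative error $5t\varepsilon$. Lemma~\ref{lem:wish} gives $\varepsilon\ge c/(t\sqrt D)\ge c\min\{1,\kappa/\sqrt m\}$.
\end{proof}

\subsection{Examples}
\textbf{Example 1}: Suppose that the design is i.i.d.\ and the population eigenvalues satisfy $\mu_j\lesssim j^{-2\alpha}$ with $\alpha>1/2$. Then $\E\sum_{j>i}\widehat\mu_j\le\sum_{j>i}\mu_j$ \cite{stwck}. Our estimators use the tail condition only at $i=\lfloor m/8\rfloor$, so they apply with probability as close to one as desired if $c_0$ is large. For cubic splines, $\alpha=2$ and $\lambda\asymp n^{-4/5}$, and \cite{lhc} takes $m\asymp n^{1/5}$. One pass is already consistent in relative error when $m\gg n^{1/5}/\sqrt{\log n}$. With adaptivity, $m\gg n^{2/15}$ suffices for $V$ and $m\gg n^{8/45}$ for $G$. The lower bounds concern the spectral class, not the spline kernel itself.

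\textbf{Example 2}: For $\alpha=1/2$ the tail condition holds for every kernel bounded by one and every design, because $\tr K\le1$. With $\lambda=1/n$, which is GP regression with unit noise, the threshold is $n/\log^2n$ for any fixed number of passes. With unrestricted passes it is $n^{1/3}$ for $V$ and $n^{2/3}$ for $G$.

\section{Concluding Remarks}
Our guarantees hold at each fixed test point, whereas the additive bound of \cite{lhc} is uniform in $x$. The median of $O(\log N)$ independent copies is accurate at $N$ given points simultaneously. The variance weights in one round of the active learning rule of \cite{lhc} can therefore be computed for $N$ candidates, to any fixed relative accuracy, from $O(s^{\alpha/(\alpha+1)}\log N)$ adaptive products. For one pass, the factor $\log N$ can outweigh the logarithmic saving. We have not optimized constants and report no experiments.

The lower bounds do not constrain methods that use the formula of the kernel or the geometry of the inputs, such as \cite{ag}. Two questions remain open: the exact trade-off when the number of passes grows, where we do not expect the factor $r^6$ to be sharp, and the thresholds for exponentially decaying spectra.

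\end{document}
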